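# The Limits of Robust Density Estimation by Minimizing a Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust kernel density estimator, like most robust methods, gives each candidate density a score and returns the candidate with the best score. We ask whether a score of any form can reliably prefer the target density to a rival at total variation distance $b$ when a fraction $\varepsilon$ of the sample is contaminated. For kernel mixtures the answer is no, at every sample size. We then determine when robust scores exist. A convex class of densities admits them if and only if it is uniformly integrable. For densities on the unit cube bounded by $M$, the largest contamination that any score tolerates is $(1+o(1))V(b)/\log M$, where $V$ is Vajda's sharp form of Pinsker's bound, and a truncated likelihood attains it. For kernel mixtures of bandwidth $\sigma$ centered in the cube, the sample size needed is of order $\sigma^{-d}/\log(1/\sigma)$ under Huber contamination and $\sigma^{-d}$ under adversarial contamination. A test that compares the two candidates directly needs only a constant number of samples.

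**Keywords:** Robust Estimation, Kernel Density Estimation, Minimum Contrast Estimation, Breakdown Point

## 1. Introduction

Let $X=(X_1,\dots,X_n)$ be a sample in $\mathbb R^d$, most of which comes from a pdf $f$. Let $k_\sigma(x,x')=\sigma^{-d}q(\|x-x'\|_2/\sigma)$, where $q(\|\cdot\|_2)$ is a pdf, and write $\Phi_\sigma(x)=k_\sigma(\cdot,x)$. When $k_\sigma$ is the reproducing kernel of a Hilbert space $\mathcal H_\sigma$, the robust kernel density estimator (RKDE) of Kim and Scott (2012) minimizes

$$\frac1n\sum_{i=1}^n\rho\big(\|g-\Phi_\sigma(X_i)\|_{\mathcal H_\sigma}\big)\tag{1}$$

over $g$, for a robust loss $\rho$. The minimizer lies in the class of kernel mixtures

$$\mathcal D_\sigma=\Big\{\int\Phi_\sigma(z)\,d\nu(z):\ \nu\text{ a probability measure on }\mathbb R^d\Big\}.$$

Vandermeulen and Scott (2013) studied a family of strictly convex losses. They proved that if $\sigma\to0$ and $n\sigma^d\to\infty$, the RKDE converges to whichever square-integrable density generated the data. Contamination therefore survives in the limit.

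A contaminated density is itself a density, so it is natural to restrict the minimization to a model. One then hopes that a well-chosen loss will favor the target over the distant members of the model, whichever model is used. This paper determines when that hope can be met, with (1) replaced by anything at all.

A *criterion* on a class $\mathcal D$ of pdfs is a function $J:\mathcal D\times(\mathbb R^d)^n\to[-\infty,\infty]$ that is Borel in its second argument. Smaller values are preferred. Examples include empirical risks with arbitrary losses and data-driven tuning, trimmed likelihoods, distances to the empirical measure or to a pilot estimate, and penalized versions of these. A criterion may be tailored to $\mathcal D$, to $n$, and to the parameters below. The only restriction is that the score of a candidate does not depend on which other candidates are present.

Fix $0<\varepsilon<1/2$ and $0<b<1$, and let $\mathrm{TV}(f,g)=\frac12\|f-g\|_1$. Call $g\in\mathcal D$ a *rival* of $f\in\mathcal D$ if $\mathrm{TV}(f,g)\ge b$. Under *Huber contamination* the $X_i$ are iid from $(1-\varepsilon)f+\varepsilon Q$, with $Q$ arbitrary. The least error probability against $m$ rivals is

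$$\mathcal E_H^{n,m}(\mathcal D,\varepsilon,b)=\inf_J\ \sup_{f,\,g_1,\dots,g_m,\,Q}\ \mathbb P\Big(\min_{j\le m}J(g_j,X)\le J(f,X)\Big).$$

We omit $m$ when it equals one. By a union bound, $\mathcal E_H^{n,m}\le m\,\mathcal E_H^n$.

For *adversarial contamination* we define $\mathcal E_A^n(\mathcal D,\varepsilon,b)$ in the same way with one rival $g$. The event is now that an iid sample from $f$ can be altered in at most $\varepsilon n$ entries to give an $x$ with $J(g,x)\le J(f,x)$. Ties count as errors, and Section 4 shows that breaking them by a fixed order does not help.

The underlying statistical problem is easy. If $b>2\varepsilon$, Scheffé's test, which counts the observations in $\{f>g\}$, errs with probability at most $\exp(-2n(b/2-\varepsilon)^2)$ under either kind of contamination. Our lower bounds thus measure the cost of scoring candidates one at a time.

Section 2 shows that $\mathcal E_H^n(\mathcal D_\sigma,\varepsilon,b)$ does not tend to zero. Section 3 characterizes the convex classes that admit robust criteria, finds the optimal criterion for bounded densities, and gives the sample complexity for kernel mixtures on a cube.

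### 1.1. Related Work

Robust losses go back to Huber (1964). Robust criteria for densities include minimum Hellinger distance (Beran, 1977), density power divergence (Basu et al., 1998), and maximum mean discrepancy (Chérief-Abdellatif and Alquier, 2022). Vandermeulen and Scott (2014) and Humbert et al. (2020) proposed further robust kernel estimators, and Liu and Gao (2019) obtained minimax rates under contamination.

The estimators known to be robust over arbitrary models are built from comparisons between candidates (Huber, 1965; Le Cam, 1973; Birgé, 1983; Yatracos, 1985; Baraud et al., 2017). They are often motivated by examples in which likelihood or least squares fails (Devroye and Lugosi, 2001). Our results show that no other criterion could have taken their place.

The closest works concern the evaluation of generative models. Haghtalab et al. (2019) showed that no local loss is both strictly proper and concentrated on a large domain. Aiyer et al. (2026) defined score functions, which are our criteria. They showed that total variation is "weakly evaluable" by comparisons but not by perplexity. Theorem 1 implies that it is not weakly evaluable by any score function.

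Estimating total variation on $N$ points takes order $N/\log N$ samples (Valiant and Valiant, 2011; Jiao et al., 2018), as does tolerant testing (Canonne et al., 2022). Those lower bounds do not imply ours, because a criterion need not estimate anything. On clean data, for example, likelihood ranks a pair correctly from a constant number of samples.

Our proofs use several ideas from elsewhere. Hiding a sample in many random cells is standard in lower bounds; see Bousquet et al. (2019). Poisson moment matching is used as in Valiant and Valiant (2011) and Wu and Yang (2016). Reverse hypercontractivity was applied to Arrow's theorem by Mossel (2012) and Mossel et al. (2013). Mahloujifar et al. (2019) used concentration of measure to turn rare failures into poisoning attacks.

## 2. A Single Observation Is Nearly Optimal

We begin with a construction used in all of our lower bounds. Given pdfs $\phi_1,\dots,\phi_N$, which we call *cells*, and a vector $u$ with positive entries, put

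$$f_u=\frac{\sum_iu_i\phi_i}{\sum_iu_i}.$$

The cells are *$\theta$-separated* if $\|\sum_ic_i\phi_i\|_1\ge\theta\sum_i|c_i|$ for all real $c_i$.

**Theorem 1** *Let $L$ be the least even integer with $L\ge1/\varepsilon$. For all $\sigma>0$, $n\ge1$ and $b<1$,*

$$\frac1L\le\mathcal E_H^n(\mathcal D_\sigma,\varepsilon,b)\le\varepsilon+1-b.$$

*The criterion $J(g,X)=-g(X_1)$ satisfies the upper bound.*

With 10% contamination and nearly singular rivals, the best error probability is therefore about 10%, and it is achieved by discarding all but one observation.

**Proof** For the upper bound,

$$\mathbb P\big(g(X_1)\ge f(X_1)\big)\le\varepsilon+\int\min(f,g)\le\varepsilon+1-b.$$

For the lower bound we need many separated cells.

**Lemma 2** *For every $\theta<1$ there is $A$, independent of $\sigma$, such that $\Phi_\sigma(z_1),\dots,\Phi_\sigma(z_N)$ are $\theta$-separated whenever the $z_i$ are at least $A\sigma$ apart.*

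**Proof** Choose $A$ so that $\Phi_\sigma(z)$ has mass at least $(1+\theta)/2$ in the open ball of radius $A\sigma/2$ about $z$. These balls are disjoint. The parts of the kernels inside their own balls contribute at least $\frac{1+\theta}2\sum|c_i|$ to the norm. The remaining parts subtract at most $\frac{1-\theta}2\sum|c_i|$. ■

Choose $\theta<1$ and $R>4$ with $\theta(1-4/R)>b$, and take $N$ such cells. A *type* is a pair $(a,s)\in\mathbb Z_L\times\{-1,1\}$. The *height* of $a\in\mathbb Z_L$ is $R^a$, with $a$ represented in $\{0,\dots,L-1\}$. Define weights on types by

$$\gamma(a,-1)=\gamma(a-1,1)=R^{-a},\qquad a=1,\dots,L,$$

where the first argument is read modulo $L$. Let $w(a,s)$ be the height of $a$, except that $w(0,-1)=R^L$. Then for every $a$,

$$w(a,-1)\gamma(a,-1)=1,\qquad w(a,1)\gamma(a,1)=1/R.\tag{2}$$

Give the cells iid types $\omega_i=(a_i,s_i)$ with law proportional to $\gamma$. Let $f(\omega)$, $g(\omega)$ and $h(\omega)$ be the mixtures whose weights are proportional to the heights of $a_i$, the heights of $a_i+s_i$, and $w(\omega_i)$, respectively.

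Summed against $\gamma$, the function $w$ has total $L(1+1/R)$. Each of the two heights has total $L(1+1/R)-1+R^{-L}$, and their minimum has total at most $2L/R$. By the law of large numbers, with probability tending to one as $N\to\infty$,

$$h(\omega)\ge(1-\varepsilon)f(\omega)\quad\text{and}\quad\mathrm{TV}(f(\omega),g(\omega))\ge b.\tag{3}$$

Draw $X$ iid from $h(\omega)$ by choosing cells $I_1,\dots,I_n$ and then sampling from them.

We compare this with a *planted* experiment. There the $I_r$ are uniformly random distinct cells, their types have law proportional to $w\gamma$, and the other types have law proportional to $\gamma$. The types are independent given the $I_r$, and $X_r$ is again drawn from cell $I_r$. At any outcome of the planted experiment, the ratio of the original probability to the planted probability is

$$\frac{N(N-1)\cdots(N-n+1)}{N^n}\left(\frac{\mathbb E_\gamma w}{N^{-1}\sum_iw(\omega_i)}\right)^n.$$

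For fixed $n$ this tends to one in planted probability. Hence the total variation distance between the experiments tends to zero.

Let $\Psi$ change the type $(a,s)$ to $(a+s,s)$ in the sampled cells and to $(a+s,-s)$ in all other cells, leaving $X$ unchanged. By (2) and the symmetry of $\gamma$, it preserves the planted law. Also $f(\Psi\omega)=g(\omega)$, and $\Psi^L$ is the identity because $L$ is even. The $L$ events

$$J\big(f(\Psi^{j+1}\omega),X\big)\le J\big(f(\Psi^j\omega),X\big),\qquad j=0,\dots,L-1,$$

thus have equal probability. At least one of them occurs, since scores cannot increase strictly around a cycle. It follows that $J(g(\omega),X)\le J(f(\omega),X)$ has probability at least $1/L-o(1)$ in the original experiment. The same bound holds conditionally on some $\omega$ satisfying (3). Let $N\to\infty$. ■

This is Condorcet's paradox with observations as voters. Each density in the cycle is preferred to the next by roughly a fraction $1-\varepsilon$ of the sample, and a criterion has to overrule one of these majorities.

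## 3. When Robust Criteria Exist

### 3.1. Previous Results

We use the following known facts.

**(P1)** For $0\le b<1$, let $V(b)$ be the least Kullback–Leibler divergence between two Bernoulli laws at total variation distance $b$ (Vajda, 1970). The function $V$ is continuous and increasing, and $2b^2\le V(b)\le-\log(1-b)$. All pdfs satisfy $\mathrm{KL}(f\|g)\ge V(\mathrm{TV}(f,g))$.

**(P2)** Call $\mathcal D$ *uniformly integrable* if for every $\eta>0$ there is an integrable $h$ with $\int(f-h)_+\le\eta$ for all $f\in\mathcal D$. A class of pdfs without this property contains an infinite $\theta$-separated sequence for some $\theta>0$ (Kadec and Pełczyński, 1962; Albiac and Kalton, 2006, Theorem 5.2.9). The cited statement is for a probability space. Dividing by a fixed positive pdf reduces our setting to that one.

**(P3)** For every $\eta>0$ there is $C$ with the following property. If $v$ is a known distribution on $N\ge2$ points and $n\ge CN/\log N$, then $\mathrm{TV}(v,w)$ can be estimated from $n$ iid draws from an unknown $w$ with expected absolute error at most $\eta$ (Valiant and Valiant, 2011; Jiao et al., 2018). Averaging over any internal randomness makes the estimator deterministic.

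**(P4)** On a product of finite probability spaces, let $\mathsf R_\tau F$ be the expectation of $F\ge0$ after each coordinate is independently resampled with probability $\tau$. If $p'<p<1$ and $(1-\tau)(1-p')\le1-p$, then $\|\mathsf R_\tau F\|_{p'}\ge\|F\|_p$ (Mossel et al., 2013, Corollary 1.11).

**(P5)** Suppose a function of $n$ independent variables changes by at most one when one variable changes. Then it exceeds its mean by $t$ or more with probability at most $e^{-2t^2/n}$, and likewise for the lower tail (McDiarmid, 1989).

### 3.2. Main Theorems and Proofs

A sequence of criteria on $\mathcal D$ *succeeds at $(\varepsilon,b)$* if its worst-case error probability against one rival tends to zero as $n\to\infty$, under both kinds of contamination. We say that *all criteria break down at $(\varepsilon,b)$* if

$$\lim_{n\to\infty}\mathcal E_A^n(\mathcal D,\varepsilon,b)=1\quad\text{and}\quad\lim_{m\to\infty}\inf_n\mathcal E_H^{n,m}(\mathcal D,\varepsilon,b)=1.$$

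The second condition also gives $\inf_n\mathcal E_H^n>0$.

**Theorem 3** *Let $\mathcal D$ be a convex class of pdfs. If $\mathcal D$ is uniformly integrable, then for every $b$ there are $\varepsilon>0$ and criteria that succeed at $(\varepsilon,b)$. Otherwise there is $b>0$ such that all criteria break down at $(\varepsilon,b)$ for every $\varepsilon>0$.*

The second alternative includes $\mathcal D_\sigma$ for each fixed $\sigma$, the 1-Lipschitz pdfs on $\mathbb R$, and the decreasing pdfs on $[0,1]$.

The next theorem makes the first alternative exact for the class $\mathcal B_M$ of pdfs on $[0,1]^d$ bounded by $M$.

**Theorem 4** *Fix $b$ and $\eta>0$. For all sufficiently large $M$, the following hold on $\mathcal B_M$.*

*(a) If $\varepsilon\log M\le(1-\eta)V(b)$, the truncated likelihood criterion*

$$J(g,X)=-\sum_{i=1}^n\log\max\{g(X_i),\,1/\log M\}$$

*succeeds at $(\varepsilon,b)$.*

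*(b) If $\varepsilon\log M\ge(1+\eta)V(b)$, all criteria break down at $(\varepsilon,b)$.*

Finally, let $\mathcal K_\sigma\subset\mathcal D_\sigma$ consist of the mixtures with $\nu$ supported on $[0,1]^d$. Here robust criteria exist once the sample is large enough.

**Theorem 5** *Let $2\varepsilon<b<1$ and $\delta>0$. There are positive constants $c,C,m$, depending only on $\varepsilon,b,\delta,d$ and $q$, such that the following hold for all sufficiently small $\sigma$.*

*(a) $\mathcal E_H^{n,m}(\mathcal K_\sigma,\varepsilon,b)$ is at most $\delta$ if $n\sigma^d\log(1/\sigma)\ge C$. It is at least $1-\delta$ if $n\sigma^d\log(1/\sigma)\le c$.*

*(b) $\mathcal E_A^n(\mathcal K_\sigma,\varepsilon,b)$ is at most $\delta$ if $n\sigma^d\ge C$. It is at least $1-\delta$ if $n\sigma^d\le c$ and $n\ge C$.*

Against an adversary, then, ranking two given densities by a criterion takes as many samples, up to a constant factor, as estimating a density at resolution $\sigma$.

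Two of the positive results rest on the following observation.

**Lemma 6** *Suppose $J(g,x)-J(f,x)\ge\sum_iY(x_i)$ for all $x$, where $Y$ takes values in an interval of length $\kappa$ and $\int Yf\ge\mu>\varepsilon\kappa$. Under either kind of contamination, the error probability for this pair is at most $\exp(-2n(\mu/\kappa-\varepsilon)^2)$.*

**Proof** Huber contamination lowers the mean of $Y$ by at most $\varepsilon\kappa$. An adversary lowers its sample average by at most $\varepsilon\kappa$. Apply (P5). ■

All three negative results come from one construction. A *design* is a random vector $(S,T,W)$ with finitely many values in $[1,\infty)^3$ such that $W\ge S$, and $S$ and $T$ have the same law. The coordinates represent the weights of one cell under the target, the rival, and the data. The design's *contamination*, *distance* and *height* are, respectively,

$$1-\frac{\mathbb ES}{\mathbb EW},\qquad\frac{\mathbb E|S-T|}{2\,\mathbb ES},\qquad\frac{\max S}{\mathbb ES}.$$

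It is *$D$-balanced* if

$$\mathbb E\big[\mathbf 1\{S=s\}W^j\big]=\mathbb E\big[\mathbf 1\{T=s\}W^j\big]\quad\text{for all }s\text{ and }j=0,\dots,D.$$

In a 1-balanced design, the target weight and the rival weight have the same law at a sampled cell. Such designs exist with arbitrarily little contamination.

**Lemma 7** *For $b\in(0,1)$ and $v>V(b)$ there is $C$ such that, for every $\varepsilon$, some 1-balanced design has contamination less than $\varepsilon$, distance greater than $b$, and height at most $Ce^{v/\varepsilon}$.*

The next lemma shows that one such design defeats every criterion.

**Lemma 8** *Suppose a 1-balanced design has contamination less than $\varepsilon$, distance greater than $b$, and height less than $M$. For every $\delta>0$ there are $c>0$, $m$ and $N_0$ with the following property. Let $N\ge N_0$, let $\phi_1,\dots,\phi_N$ be $\theta$-separated, and let $\mathcal D$ contain all their mixtures with weights at most $M/N$.*

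*(a) If $n\le cN/\log N$, then $\mathcal E_H^{n,m}(\mathcal D,\varepsilon,\theta b)\ge1-\delta$.*

*(b) If $N_0\le n\le cN$, then $\mathcal E_A^n(\mathcal D,\varepsilon,\theta b)\ge1-\delta$.*

Both lemmas are sketched in Section 3.3 and proved in Appendix A.

**Proof of Theorem 3** Suppose $\mathcal D$ is uniformly integrable. Choose a positive integrable $h$ with $\int(g-h)_+\le b/2$ for all $g\in\mathcal D$. Put $\bar g=\min(g,h)$ and

$$\ell(g,x)=\int\frac{\bar g^2}h-\frac{2\bar g(x)}{h(x)},\qquad J(g,X)=\sum_i\ell(g,X_i).$$

For a rival $g$ of $f$, the function $Y=\ell(g,\cdot)-\ell(f,\cdot)$ takes values in an interval of length four, and

$$\int Yf=\int\frac{(\bar g-\bar f)^2+2(f-\bar f)(\bar f-\bar g)}h\ge\frac{\|\bar g-\bar f\|_1^2}{\|h\|_1}\ge\frac{b^2}{\|h\|_1}.$$

The first inequality uses Cauchy–Schwarz and the fact that $\bar f=h\ge\bar g$ wherever $f>\bar f$. Lemma 6 applies whenever $\varepsilon<b^2/(4\|h\|_1)$.

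Otherwise (P2) gives an infinite $\theta$-separated sequence in $\mathcal D$, and convexity puts its finite mixtures in $\mathcal D$. For any $\varepsilon$, Lemma 7 gives a design with distance greater than $1/2$. In Lemma 8 we may take $N$ as large as we please for each $n$. Thus all criteria break down at $(\varepsilon,\theta/2)$. ■

**Proof of Theorem 4** For (a), let $t=1/\log M$, let $g$ be a rival of $f$, and put

$$Y=\min\Big\{\log\frac{\max(f,t)}{\max(g,t)},\ \log\frac1t\Big\}.$$

Then $J(g,x)-J(f,x)\ge\sum_iY(x_i)$. The values of $Y$ lie in an interval of length $\log(M/t^2)=(1+o(1))\log M$.

The function $h=(g+t+tf)/(1+2t)$ is a pdf on the cube. It satisfies $\mathrm{TV}(g,h)\le2t$ and $fe^{-Y}\le(1+2t)h$. By (P1),

$$\int Yf\ge\mathrm{KL}(f\|h)-\log(1+2t)\ge V(b-2t)-2t=V(b)-o(1).$$

Lemma 6 proves (a).

For (b), apply Lemma 7 with $v=(1+\eta/2)V(b)$. The design has height at most $CM^{(1+\eta/2)/(1+\eta)}$, which is less than $M$ for large $M$. Let the cells be the uniform pdfs on $N$ disjoint slabs of the cube, each of volume $1/N$. They are 1-separated, and their mixtures with weights at most $M/N$ belong to $\mathcal B_M$. Apply Lemma 8 with $N$ arbitrarily large. ■

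**Proof of Theorem 5** Choose $\theta\in(b,1)$. By Lemma 2, a grid in the cube gives $N\asymp\sigma^{-d}$ cells that are $\theta$-separated. Lemmas 7 and 8, with $b/\theta$ in place of $b$, give both lower bounds and determine $m$.

For the upper bounds, put $\eta=(b-2\varepsilon)/4$. Cover $[-1,2]^d$ by a grid of cubes of side $\zeta\sigma$, and regard the rest of $\mathbb R^d$ as one more bin. Write $\Pi$ for the map from a distribution to its vector of bin probabilities.

If $\zeta$ is a small enough constant and $\sigma$ is small, each $\Phi_\sigma(z)$ with $z\in[0,1]^d$ is within $\eta$ in $L^1$ of its histogram on these cubes. This follows from continuity of translation in $L^1$, since the mass outside the grid tends to zero. By convexity the same holds throughout $\mathcal K_\sigma$. Rivals therefore satisfy $\mathrm{TV}(\Pi f,\Pi g)\ge b-\eta$. The number of bins is $N'\asymp\sigma^{-d}$.

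For (a), let $J(g,X)$ be the estimator from (P3) of $\mathrm{TV}(\Pi g,\Pi P)$, where $P$ is the law of an observation. If $C$ is large, Markov's inequality and a union bound show that all $m+1$ estimates are within $\eta$ of their targets with probability at least $1-\delta$.

For (b), let $J(g,X)=\mathrm{TV}(\Pi g,\Pi\mu_n)$, where $\mu_n$ is the empirical measure. Before the adversary acts, $\mathbb E\,\mathrm{TV}(\Pi f,\Pi\mu_n)\le\frac12\sqrt{N'/n}$. If $C$ is large, this distance is at most $\eta$ with probability at least $1-\delta$.

On either event, every rival under consideration satisfies

$$J(f,X)\le\varepsilon+\eta<b-\varepsilon-2\eta\le J(g,X).$$

■

### 3.3. Proof Sketches

**Proof Sketch of Lemma 7** Spread the target's mass evenly over log-weights between $0$ and $\log M$. Form the rival by permuting nearby weights along short cycles. At a sampled cell, this lowers the log-weight on average by a Kullback–Leibler divergence, which can be made close to $V(b)$. A shifted uniform distribution differs from the original only at its ends. Contamination of mass about $V(b)/\log M$, placed where the target is lowest and the rival highest, cancels the difference. ■

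**Proof Sketch of Lemma 8** Give the cells iid weights from the design. A criterion can use the number of observations in each cell, and these counts depend on the higher moments of $W$. We balance the first $D$ moments at an arbitrarily small cost by adding rare cells with $W=O(D^2)$.

With $D\asymp\log N$, the target and a rival have almost the same conditional law given the data. This alone does not force frequent errors, since one of two identically distributed scores can nearly always be the smaller. Reverse hypercontractivity supplies a probability of error that is independent of $n$ and $N$, and a bounded number of rivals raises it to $1-\delta$.

With $D=1$ and $n\le cN$, the same argument gives an error probability $e^{-O(cn)}$. An adversary can reach a set of that probability by changing a small fraction of the sample. ■

## 4. Discussion

**The RKDE.** Under the condition $n\sigma^d\to\infty$ of Vandermeulen and Scott (2013), Theorem 5 provides robust criteria on $\mathcal K_\sigma$. The risk (1) with their losses is not one of them.

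To see this, normalize $\rho$ so that $\rho(t)/t\to1$. Let $f$ and $g_0$ be the smoothings of uniform laws on two disjoint closed subcubes. Take $z$ in the second, $Q=\delta_z$, and $g=(1-\varepsilon)g_0+\varepsilon\Phi_\sigma(z)$. The $\mathcal H_\sigma$ norms of $f$ and $g_0$ stay bounded, by Lemma 8 of that paper, while $\|\Phi_\sigma(z)\|_{\mathcal H_\sigma}\to\infty$. After division by the latter norm, (1) tends to one at $f$. At $g$ it is asymptotically at most

$$(1-\varepsilon)\sqrt{1+\varepsilon^2}+\varepsilon(1-\varepsilon)<1,$$

although $\mathrm{TV}(f,g)\to1$.

**Other robust losses.** By Theorem 4, a small change to maximum likelihood is asymptotically optimal on $\mathcal B_M$. The density power loss $\int g^{1+\beta}-(1+1/\beta)g(x)^\beta$ tolerates only $\varepsilon=O(M^{-\beta})$. Indeed, take $f\equiv1$ and a fixed bounded rival, raise the rival to $M$ on a tiny set, and put the contamination there.

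**Irrelevant alternatives.** Consider a deterministic rule that selects one density from each finite model. Suppose that, for each sample, deleting losing candidates never changes the winner. Applying this to triples shows that the rule's pairwise choices are transitive. On any finite set of densities the rule therefore minimizes a rank, which is a criterion without ties.

For given $n$ and $N$, each of our lower bounds uses only a finite set of densities, fixed before the criterion is chosen. So the bounds apply to every such rule, including minimization with ties broken by a fixed order. This gives a statistical counterpart of Arrow's theorem (Arrow, 1951): a uniformly robust selection rule on $\mathcal D_\sigma$ must sometimes change its answer when a losing candidate is removed.

**Scope.** These are worst-case results, and the bad model depends on the criterion and on $n$. A criterion can still be robust on particular models, as maximum likelihood is on convex ones (Baraud and Birgé, 2018). The number of rivals in Lemma 8(a) is large, and we have not determined its optimal dependence on $\varepsilon$. Theorem 1 and all the adversarial bounds use a single rival.

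## Appendix A. Proofs of Lemmas

The first subsection constructs designs. The second turns them into lower bounds.

### A.1. Construction of Designs

We describe designs by finite measures, to be normalized at the end. Normalization does not affect balance.

**Proof of Lemma 7** By continuity of $V$, choose $0<s<r<1$ with $r-s>b$ and

$$\kappa:=r\log\frac rs+(1-r)\log\frac{1-r}{1-s}<v.$$

The map $(r,s)\mapsto(\log\frac rs,\log\frac{1-s}{1-r})$ is a homeomorphism onto $(0,\infty)^2$. After a small perturbation we may therefore assume

$$\log\frac rs=j_1h,\qquad\log\frac{1-s}{1-r}=j_2h$$

for positive integers $j_1,j_2$ and some $h>0$.

Let $(y_i)$ be the closed walk that starts at zero, takes $j_1$ steps of size $+j_2$, and then takes $j_2$ steps of size $-j_1$. Index it cyclically. Put

$$Z=\sum_ie^{hy_i},\qquad\alpha_i=e^{hy_i}/Z,\qquad\beta_i=e^{hy_{i+1}}/Z.$$

Both $\alpha$ and $\beta$ are probability vectors. The ratio $\beta_i/\alpha_i$ takes only the values $s/r$ and $(1-s)/(1-r)$. Its mean under $\alpha$ is one, so the first value has $\alpha$-probability $r$. Hence $\mathrm{TV}(\alpha,\beta)=r-s$ and $\mathrm{KL}(\alpha\|\beta)=\kappa$.

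Let $K=\lceil v/(h\varepsilon)\rceil$. For every $i$ and $l=0,\dots,K-1$, place mass $e^{-hl}/Z$ at

$$(S,T,W)=\big(e^{h(y_i+l)},\ e^{h(y_{i+1}+l)},\ e^{h(y_i+l)}\big).$$

The marginals of $S$ and $T$ agree because the walk is closed. Also $\int S=\int W=K$ and $\int|S-T|=2K(r-s)$.

For integers $z$, define

$$G(z)=\sum_i\alpha_i\big(\mathbf 1\{y_i>z\}-\mathbf 1\{y_{i+1}>z\}\big).$$

The two indicators select equally many indices, and the first selects those with the largest $\alpha_i$. Thus $G\ge0$. Moreover $G$ vanishes unless $0\le z<\max_iy_i$, and

$$\sum_zG(z)=\sum_i\alpha_i(y_i-y_{i+1})=\kappa/h.$$

Summing over $l$ gives

$$\int\big(\mathbf 1\{S=e^{hz}\}-\mathbf 1\{T=e^{hz}\}\big)W=G(z-K)-G(z).\tag{4}$$

For each $z$ with $G(z)>0$, add mass $\eta>0$ at each of the points

$$\big(e^{hz},\ e^{h(z+K)},\ e^{h(z+K)}+G(z)/\eta\big),\qquad\big(e^{h(z+K)},\ e^{hz},\ e^{h(z+K)}\big).$$

This preserves $W\ge S$ and equality of the marginals. It adds $G(z)$ to (4) at $z$ and subtracts $G(z)$ at $z+K$. The resulting design is therefore 1-balanced.

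As $\eta\to0$, its distance tends to $r-s>b$ and its contamination tends to $\kappa/(Kh+\kappa)<\varepsilon$. For $\eta\le1$ the total mass is bounded independently of $K$, while $\int S\ge1$ and $S\le e^{h(K+\max_iy_i)}$. So the height is at most $Ce^{v/\varepsilon}$. ■

**Lemma 9** *Take a 1-balanced design, let $\Lambda$ be the set of values of $S$, and let $\eta>0$. There are $C$ and $\tau\in(0,1)$ such that, for every $D\ge1$, some $D$-balanced design has the following properties.*

*(i) $S$ and $T$ take values in $\Lambda$, and $W\le CD^2$.*

*(ii) $\mathbb P(T=t\mid S,W)\ge\tau$ for every $t\in\Lambda$.*

*(iii) $\mathbb ES$, $\mathbb EW$ and $\mathbb E|S-T|$ are within $\eta$ of their original values.*

**Proof** Let $B$ be the largest value of $W$, so that $B\ge\max\Lambda$. With a small probability $\xi>0$, replace $T$ by an independent copy, and call the resulting law $\Gamma$. It satisfies (ii) with the constant $\xi\min_t\mathbb P(T=t)$.

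For $s\in\Lambda$ define a signed measure on $[1,B]$ by

$$\Delta_s(\cdot)=\Gamma(S=s,W\in\cdot)-\Gamma(T=s,W\in\cdot).$$

Each $\Delta_s$ has total mass zero. Since the original design is 1-balanced,

$$\sum_s\Delta_s=0,\qquad\sum_s|\Delta_s|([1,B])\le2,\qquad\sum_s\Big|\int w\,d\Delta_s(w)\Big|\le2\xi B.\tag{5}$$

We will reproduce the moments of $\Delta_s$ with a signed measure of small cost, and then cancel them.

*Interpolation.* Take $a\ge3B$ and put $x(w)=1+(a-w)/(2aD^2)$. Define nodes $a=z_0<\dots<z_D=a+4aD^2$ by $x(z_j)=\cos(j\pi/D)$. Their Lagrange polynomials are

$$l_j(w)=\prod_{i\ne j}\frac{z_i-w}{z_i-z_j}.$$

On $(-\infty,a)$, each $(-1)^jl_j$ is positive, decreasing and convex. The Chebyshev polynomial $\mathrm{Ch}_D$ equals $(-1)^j$ at $x(z_j)$. On that half-line we therefore have

$$\Theta(w):=\sum_j|l_j(w)|=\mathrm{Ch}_D(x(w)).$$

Since $\mathrm{Ch}_D(1+y)\le\cosh(D\sqrt{2y})$ for $y\ge0$, we have $\Theta(0)\le\Theta(-a)\le\cosh\sqrt2<3$. For $0\le w\le B$, monotonicity and convexity give

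$$\sum_j|l_j(w)-l_j(0)|=\Theta(0)-\Theta(w)\le3w/a.\tag{6}$$

Put

$$r_{sj}=\int(w-B)l_j(w)\,d\Delta_s(w),\qquad\widetilde\Delta_s=\sum_j\frac{r_{sj}}{z_j-B}\,(\delta_{z_j}-\delta_B).$$

For a polynomial $\pi$ of degree at most $D$, interpolating $(\pi(w)-\pi(B))/(w-B)$ at the nodes shows that $\int\pi\,d\widetilde\Delta_s=\int\pi\,d\Delta_s$. By linearity, $\sum_s\widetilde\Delta_s=0$.

Writing $l_j(w)=l_j(0)+(l_j(w)-l_j(0))$ and using (5) and (6), we get $\sum_{s,j}|r_{sj}|\le6\xi B+6B^2/a$. Since $z_j+B\le2(z_j-B)$,

$$\sum_s\int w\,d|\widetilde\Delta_s|(w)\le12(\xi B+B^2/a).\tag{7}$$

This bound does not depend on $D$.

*Cancellation.* Fix $z\in\{B,z_0,\dots,z_D\}$. Write $y_s=\widetilde\Delta_s(\{z\})$ and $y=\sum_sy_s^+=\sum_sy_s^-$. If $y>0$, add to $\Gamma$ the mass

$$\frac{y_s^-y_t^+}y+\frac y{|\Lambda|^2}$$

at $(s,t,z)$, for all $s,t\in\Lambda$. This changes $\Delta_s(\{z\})$ by $y_s^--y_s^+=-y_s$. After doing so for every $z$, the discrepancy is $\Delta_s-\widetilde\Delta_s$, whose moments of orders $0,\dots,D$ vanish. The result is a $D$-balanced design satisfying (i) with $C=5a$.

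The total mass added at $z$ is $2y=\sum_s|y_s|$, and each pair $(s,t)$ receives at least $y/|\Lambda|^2$. The added measure thus satisfies (ii) with the constant $1/(2|\Lambda|^2)$. Its sum with $\Gamma$ satisfies (ii) with the smaller of the two constants.

Finally, $1\le S,T\le W$ on the added atoms. So (7) bounds their total mass and their contributions to $\int S$, $\int W$ and $\int|S-T|$. Taking $\xi$ small and $a$ large gives (iii). ■

### A.2. From Designs to Lower Bounds

We need the following two-set form of (P4).

**Lemma 10** *Let $(U_i,T_i)$, $i\le N$, be independent pairs with finitely many values. Suppose $\mathbb P(T_i=t\mid U_i)\ge\tau\,\mathbb P(T_i=t)$ for all $i$ and $t$, where $0<\tau<1$. Then for all sets $A$ and $B$,*

$$\mathbb P(U\in A,\,T\in B)\ge\big(\mathbb P(U\in A)\,\mathbb P(T\in B)\big)^{2/\tau}.$$

**Proof** Assume both probabilities on the right are positive. Let $\pi_i$ be the law of $T_i$, and write its conditional law as $\tau\pi_i+(1-\tau)K_i(U_i,\cdot)$. A variable $T_i'$ drawn from $K_i(U_i,\cdot)$ also has law $\pi_i$. We can generate $T$ from $T'$ by resampling each coordinate with probability $\tau$.

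Take $p=\tau/2$ and $p'=p/(p-1)$. The condition in (P4) holds because $1-\tau\le(1-p)^2$. By the reverse Hölder inequality and (P4),

$$\mathbb P(U\in A,\,T\in B)=\mathbb E\big[\mathbf 1_A(U)\,\mathsf R_\tau\mathbf 1_B(T')\big]\ge\|\mathbf 1_A\|_p\|\mathsf R_\tau\mathbf 1_B\|_{p'}\ge\|\mathbf 1_A\|_p\|\mathbf 1_B\|_p.$$

■

**Proof of Lemma 8** We may assume $\delta<1$. Choose $\varepsilon'<\varepsilon$ larger than the contamination of the given design. Apply Lemma 9 with $\eta$ so small that, for every $D$, the new design has contamination less than $\varepsilon'$, distance greater than $b$, and height less than $M$, each by a margin independent of $D$. This fixes $C$ and $\tau$. Let $J$ be a criterion on $\mathcal D$, extended by zero to any other mixtures of the cells. The parameters $D$, $m$ and $\lambda$ are chosen below.

*A random model.* For $i\le N$, draw $(S_i,W_i)$ iid from the $D$-balanced design. Given these, draw $T_i^1,\dots,T_i^m$ independently from the conditional law of $T$. Call the weights *regular* if

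- $f_W\ge(1-\varepsilon')f_S$,
- $f_S$ and every $f_{T^j}$ have normalized weights at most $M/N$, and
- $\mathrm{TV}(f_S,f_{T^j})\ge\theta b$ for every $j$.

These conditions hold when the averages of $S_i$, $W_i$, $T_i^j$ and $|S_i-T_i^j|$ are within a fixed small distance of their means. By (P5), the weights are irregular with probability at most $C_1\exp(-c_1N/D^4)$. The constants do not depend on $D$, $N$ or $\lambda$.

*The sample.* Given the weights, draw independent counts $Z_i\sim\mathrm{Poisson}(\lambda W_i)$. List each cell $i$ exactly $Z_i$ times and shuffle the list. Draw $X_1,\dots,X_n$ independently from the first $n$ cells listed. If the list is too short, set $X=0$.

Given the weights and the event $\sum_iZ_i\ge n$, the sample is iid from $f_W$. Since $W_i\ge1$, the Poisson tail bound gives

$$\mathbb P\Big(\sum_iZ_i<n\Big)\le e^{-\lambda N/8}\quad\text{whenever }n\le\lambda N/2.\tag{8}$$

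*Comparison of target and rival.* Let $\Delta$ be the total variation distance between the laws of $(S_1,Z_1)$ and $(T_1^1,Z_1)$. Expand each Poisson probability as

$$e^{-\lambda W}\frac{(\lambda W)^z}{z!}=\sum_{l\ge0}\frac{(-1)^l(\lambda W)^{z+l}}{z!\,l!}.$$

Balance cancels all terms with $z+l\le D$. Summing the absolute values of the others gives

$$\Delta\le\sum_{j>D}\frac{(2\lambda CD^2)^j}{j!}.\tag{9}$$

Given $Z$, the sample is independent of the weights. Let $\mu$ and $\mu'$ be the conditional laws of the vectors $S$ and $T^1$ given $(Z,X)$, and let $\Omega=1-\mathrm{TV}(\mu,\mu')$. Then $1-\mathbb E\Omega$ is the distance between the laws of $(S,Z)$ and $(T^1,Z)$. Coupling the cells separately gives

$$\mathbb E\Omega\ge(1-\Delta)^N.\tag{10}$$

Conditionally on $(Z,X)$, the pairs $((S_i,W_i),T_i^1)$ remain independent, and the law of $T_i^1$ given $(S_i,W_i)$ is unchanged. By Lemma 9(ii), Lemma 10 applies conditionally with $U=(S,W)$. Under the same conditioning, $F(u)=J(f_u,X)$ is a fixed function on $\Lambda^N$.

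*Part (a).* Take $D=\lceil2\log_2N\rceil$ and $\lambda=1/(4eCD)$. Since $j!\ge(j/e)^j$, (9) gives $\Delta\le2^{-D}\le N^{-2}$. By (10), $\mathbb E(1-\Omega)\le1/N$.

Put $\delta'=\delta/4$ and $\beta=(\delta')^{4/\tau}$, and choose $m$ with $(1-\beta)^m\le\delta'$. Condition on $(Z,X)$, and let $y$ be the least value of $F$ with $\mu'(F\le y)\ge\delta'$. Then

$$\mu(F<y)\le\delta'+1-\Omega.$$

Let $A$ be the set of values of $U$ given which $F(T^1)\le y$ has probability less than $\beta$. If $A$ had probability at least $\delta'$, Lemma 10 would give $\mathbb P(U\in A,F(T^1)\le y)\ge\beta$, contradicting the definition of $A$. So $A$ has probability less than $\delta'$. Given any value of $U$ outside $A$, at least one rival has $F(T^j)\le y$ with probability at least $1-\delta'$.

Removing the conditioning, we obtain

$$\mathbb P\Big(\min_jF(T^j)\le F(S)\Big)\ge1-3\delta'-1/N.$$

Choose $c$ so that $n\le cN/\log N$ implies $n\le\lambda N/2$. The probabilities of irregular weights and of a short list both tend to zero as $N\to\infty$. So for large $N$, with probability at least $1-\delta$, the weights are regular, the list is long enough, and the criterion errs. Some regular realization of the weights then has error probability at least $1-\delta$ under iid sampling from $f_W$. Since $f_W\ge(1-\varepsilon)f_S$, this proves (a).

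*Part (b).* Take $D=1$, one rival $T$, and $\lambda=2n/N\le2c$. For small $c$, (9) gives $\Delta\le(2\lambda C)^2\le1/2$. Hence (10) gives

$$\mathbb E\Omega\ge e^{-2\Delta N}\ge e^{-32C^2cn}.$$

Condition on $(Z,X)$, and let $y$ be a median of $F$ under the measure $\min(\mu,\mu')$, which has mass $\Omega$. Then $\mu(F\ge y)\ge\Omega/2$ and $\mu'(F\le y)\ge\Omega/2$. By Lemma 10 and Jensen's inequality,

$$\mathbb P\big(F(T)\le F(S)\big)\ge\mathbb E\big[(\Omega/2)^{4/\tau}\big]\ge2^{-4/\tau}\exp(-128C^2cn/\tau).$$

Irregular weights and a short list together have probability at most $C_1e^{-c_1N}+e^{-n/4}$. Put $\gamma=(\varepsilon-\varepsilon')/2$, and choose $c\le1$ so small that

$$128C^2c/\tau<\min\{c_1,\ 1/4,\ 2\gamma^2\}.$$

For all large $n$, there is then a regular realization for which the set $\{x:J(f_T,x)\le J(f_S,x)\}$ has probability greater than $e^{-2\gamma^2n}$ under iid sampling from $f_W$.

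Choose a compact subset $E$ of this set with probability at least $e^{-2\gamma^2n}$. Let $H(x)$ be the least number of entries of $x$ that must be changed to reach $E$. Compactness makes $H$ Borel, and changing one entry of $x$ changes $H$ by at most one.

Because $H=0$ on $E$, the lower tail in (P5) gives $\mathbb EH\le\gamma n$ under $f_W$. Since $\mathrm{TV}(f_S,f_W)\le\varepsilon'$, a coordinatewise coupling gives $\mathbb EH\le(\gamma+\varepsilon')n$ under $f_S$. The upper tail in (P5) now gives

$$\mathbb P\big(H(X)>\varepsilon n\big)\le e^{-2\gamma^2n}$$

for an iid sample from $f_S$. This is at most $\delta$ once $n\ge N_0$, which proves (b). ■

## References

S. Aiyer, Y. Mansour, S. Moran, and H. Shao. A theoretical framework for statistical evaluability of generative models. arXiv:2604.05324, 2026.

F. Albiac and N. Kalton. *Topics in Banach Space Theory*. Springer, 2006.

K. Arrow. *Social Choice and Individual Values*. Wiley, 1951.

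Y. Baraud and L. Birgé. Rho-estimators revisited: general theory and applications. *Ann. Statist.*, 46, 2018.

Y. Baraud, L. Birgé, and M. Sart. A new method for estimation and model selection: ρ-estimation. *Invent. Math.*, 207, 2017.

A. Basu, I. Harris, N. Hjort, and M. Jones. Robust and efficient estimation by minimising a density power divergence. *Biometrika*, 85, 1998.

R. Beran. Minimum Hellinger distance estimates for parametric models. *Ann. Statist.*, 5, 1977.

L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 65, 1983.

O. Bousquet, D. Kane, and S. Moran. The optimal approximation factor in density estimation. In *COLT*, 2019.

C. Canonne, A. Jain, G. Kamath, and J. Li. The price of tolerance in distribution testing. In *COLT*, 2022.

B.-E. Chérief-Abdellatif and P. Alquier. Finite sample properties of parametric MMD estimation: robustness to misspecification and dependence. *Bernoulli*, 28, 2022.

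L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

N. Haghtalab, C. Musco, and B. Waggoner. Toward a characterization of loss functions for distribution learning. In *NeurIPS*, 2019.

P. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.*, 35, 1964.

P. Huber. A robust version of the probability ratio test. *Ann. Math. Statist.*, 36, 1965.

P. Humbert, B. Le Bars, L. Minvielle, and N. Vayatis. Robust kernel density estimation with median-of-means principle. arXiv:2006.16590, 2020.

J. Jiao, Y. Han, and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Trans. Inform. Theory*, 64, 2018.

M. Kadec and A. Pełczyński. Bases, lacunary sequences and complemented subspaces in the spaces $L_p$. *Studia Math.*, 21, 1962.

J. Kim and C. Scott. Robust kernel density estimation. *J. Machine Learning Res.*, 13, 2012.

L. Le Cam. Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1, 1973.

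H. Liu and C. Gao. Density estimation with contamination: minimax rates and theory of adaptation. *Electron. J. Statist.*, 13, 2019.

S. Mahloujifar, D. Diochnos, and M. Mahmoody. The curse of concentration in robust learning: evasion and poisoning attacks from concentration of measure. In *AAAI*, 2019.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*. Cambridge University Press, 1989.

E. Mossel. A quantitative Arrow theorem. *Probab. Theory Related Fields*, 154, 2012.

E. Mossel, K. Oleszkiewicz, and A. Sen. On reverse hypercontractivity. *Geom. Funct. Anal.*, 23, 2013.

I. Vajda. Note on discrimination information and variation. *IEEE Trans. Inform. Theory*, 16, 1970.

G. Valiant and P. Valiant. The power of linear estimators. In *FOCS*, 2011.

R. Vandermeulen and C. Scott. Consistency of robust kernel density estimators. In *COLT*, 2013.

R. Vandermeulen and C. Scott. Robust kernel density estimation by scaling and projection in Hilbert space. In *NIPS*, 2014.

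Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory*, 62, 2016.

Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 13, 1985.
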